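\documentclass[11pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\M}{\mathcal M^{N\times N}}
\newcommand{\om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
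\newcommand{\zz}{\mathbf z}
\newcommand{\ee}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\Id}{\mathbf I}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}

\title[Linearization of traction problems on H\"older domains]{Sharp H\"older exponents of the boundary for the linearization of traction problems in elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maddalena, Percivale and Tomarelli proved that, on a Lipschitz body under an equilibrated and compatible dead load, the rescaled minimal energies of finite elasticity converge to the minimal energy of linear elasticity. We determine how far the Lipschitz assumption can be weakened in the scale of $C^{0,\alpha}$ domains, in dimensions two and three. For such loads represented by a bounded stress field, convergence holds on every $C^{0,\alpha}$ domain if and only if $\alpha>2/3$, although Korn's inequality may fail for any $\alpha<1$. Minimizing sequences then converge, up to rigid displacements, in $W^{1,q}$ for $1\le q<2\alpha/(2-\alpha)$, and this range is optimal when $\alpha<1$. For $\alpha=2/3$ we construct a body on which a smooth normal traction leaves a finite positive gap between the linear and the nonlinear energies. For $\alpha<2/3$ the gap can diverge, and we find the worst rate. When only body forces act, the exact conditions are $\alpha\ge 1/2$ for square integrable forces and $\alpha>2/5$ for bounded ones. The linear energy is finite in all the counterexamples.
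\end{abstract}

\maketitle
\tableofcontents
\begin{flushleft}
{\bf AMS Classification Numbers (2020):} 49J45, 74B20, 74B05, 74G60, 46E35.
\end{flushleft}

\section{Introduction}

This paper concerns the behavior as $h\to0_+$ of the functional
\begin{equation}\label{Fh}
\F_h(\vv):=\frac1{h^2}\int_\om \W(\xx,\Id+h\nabla\vv)\,d\xx-\LL(\vv),\qquad \vv\in H^1(\om;\R^N),
\end{equation}
when the boundary of $\om$ is only H\"older continuous. Here $N=2,3$, the bounded connected open set $\om\subset\R^N$ is the reference configuration, and no displacement is prescribed on $\partial\om$. The stored energy $\W$ satisfies the structural conditions \eqref{W1}--\eqref{W3} below; an example is the Green--St.\,Venant energy with the orientation constraint. The work of the dead load is
\begin{equation}\label{load}
\LL(\vv):=\int_\om \bS\cdot\E(\vv)\,d\xx+\int_\om\bg\cdot\vv\,d\xx,\qquad \bS\in L^2(\om;\M_{sym}),\quad \bg\in L^2(\om;\R^N),
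\end{equation}
where $\E(\vv):=\sym\nabla\vv$. We use this form because a H\"older boundary need not have finite area or a normal $\mathbf n$. For smooth data, \eqref{load} is the work of the surface force $\bS\mathbf n$ and the body force $\bg-\dv\bS$. Thus a dead pressure of Lipschitz intensity $\varrho$ corresponds to $\bS=-\varrho\Id$, $\bg=-\nabla\varrho$. On a Lipschitz domain, every equilibrated system of square integrable surface and body forces has the form \eqref{load}, by Korn's inequality and the Riesz representation theorem.

All loads in this paper are \emph{equilibrated} and \emph{compatible}, that is,
\begin{gather}
\LL(\zz)=0\qquad\forall\,\zz\in\mathcal R:=\{\zz:\E(\zz)\equiv\mathbf 0\},\label{equi}\\
\LL(\bW^2\xx)<0\qquad\forall\,\bW\in\M_{skew}\setminus\{\mathbf 0\}.\label{comp}
\end{gather}
We compare $\F_h$ with the energy of linear elasticity
\begin{equation}\label{lin}
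\EE(\vv):=\int_\om\V_0(\xx,\E(\vv))\,d\xx-\LL(\vv),
\end{equation}
where $\V_0$ is the quadratic part of $\W$ at the identity. Unless otherwise stated, infima are taken over $H^1(\om;\R^N)$.

\medskip
The variational derivation of \eqref{lin} from \eqref{Fh} was obtained in \cite{DMNP} in the presence of a Dirichlet condition. For pure traction on a Lipschitz domain, Maddalena, Percivale and Tomarelli \cite{gap,MPT} identified the limit of $\F_h$, for the weak convergence of strains, as
\[
\F(\vv):=\min_{\bW\in\M_{skew}}\int_\om\V_0\big(\xx,\E(\vv)-\tfrac12\bW^2\big)\,d\xx-\LL(\vv).
\]
Under \eqref{equi} and \eqref{comp} they proved that
\begin{equation}\label{conv}
\lim_{h\to0_+}\big(\inf\F_h\big)=\inf\EE>-\infty
\end{equation}
and that $\sqrt h\,\nabla\vv_h\to\mathbf 0$ in $L^2$ along minimizing sequences. For the Green--St.\,Venant energy they also obtained minimizing sequences that converge in $W^{1,q}$ for $1\le q<2$; see \cite[Theorems 3.3 and 4.1]{MPT}. Later work enlarged the class of loads. Condition \eqref{comp} is weakened in \cite{MP} and removed in \cite{MM}, with a different limit problem, and live pressures are treated in \cite{MR}.

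These results assume a Lipschitz boundary, on which Korn's inequality and the rigidity estimate of \cite{FJM} are available. Both can fail on $C^{0,\alpha}$ domains for every $\alpha<1$. The limit problem is less demanding. If $\bg=\mathbf 0$, then $\EE$ is bounded below on any domain. Moreover $\F(\vv)=\min_{\bW}\{\EE(\vv-\frac12\bW^2\xx)-\frac12\LL(\bW^2\xx)\}$, so \eqref{comp} always gives $\inf\F=\inf\EE$. It is therefore natural to ask how much regularity \eqref{conv} needs.

Our main result, Theorem \ref{main}, answers this question for four classes of loads. Property \eqref{conv} holds for all $C^{0,\alpha}$ domains and all loads of the class exactly in the following ranges:
\begin{equation}\label{table}
\begin{array}{ll|l}
\text{square integrable stress} & \bS\in L^2,\ \bg\in L^2 & \ \alpha=1\\[2pt]
\text{bounded stress} & \bS\in L^\infty,\ \bg\in L^2 & \ \alpha>2/3\\[2pt]
\text{square integrable body force}\quad & \bS=\mathbf 0,\ \bg\in L^2 & \ \alpha\ge1/2\\[2pt]
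\text{bounded body force} & \bS=\mathbf 0,\ \bg\in L^\infty & \ \alpha>2/5.
\end{array}
\end{equation}
In every counterexample $\inf\EE$ is finite, so the failure is a nonlinear effect.

The following count, made rigorous in Section \ref{sec:fail}, explains the exponent $2/3$. A $C^{0,\alpha}$ graph may carry teeth of width $t$ and height $t^\alpha$, with total volume of order $t^\alpha$. Bending them through an angle of order one requires a strain of order $t^{1-\alpha}$, while a dead pressure does work proportional to the rotated volume. Hence $\F_h$ changes by about
\[
t^\alpha\Big(\frac{t^{2-2\alpha}}{h^2}-\frac1h\Big).
\]
When $t^{2-2\alpha}$ is a small multiple of $h$, this is negative and of order $h^{(3\alpha-2)/(2-2\alpha)}$. Thus some teeth buckle however small the load is, and the energy they release is negligible only if $\alpha>2/3$. The term $\frac12\bW^2$ in $\F$ records a rotation of the whole body, which \eqref{comp} penalizes. Neither $\F$ nor \eqref{comp} detects rotations that concentrate at the boundary.

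\medskip
In Section \ref{sec:dom} we collect the weighted estimates that replace the Korn and rigidity inequalities. We also keep track of an exponent $\kappa$ which bounds the volume of the boundary layers, and in terms of which the condition $\alpha>2/3$ becomes $2\alpha+\kappa>2$.

In Section \ref{sec:conv} we prove \eqref{conv} and the strong convergence of minimizing sequences (Theorem \ref{thm:conv}). The range $q<2$ of \cite{MPT} is the case $\alpha=1$ of the range $q<2\alpha/(2-\alpha)$. For $\alpha\le2/3$ we bound $\inf\F_h$ from below at the rate predicted above (Proposition \ref{lower}).

Section \ref{sec:fail} contains the counterexamples. A smooth normal traction produces a finite gap for $\alpha=2/3$ and attains the rate of the lower bound for $\alpha<2/3$. A smooth body force makes \eqref{conv} fail for $\alpha\le2/5$ (Theorem \ref{thm:fail}). We also show that the range of $q$ is optimal for $\alpha<1$. For boundary layers of volume $O(t)$ the critical value $2/3$ becomes $1/2$, and we do not decide that endpoint.

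\medskip
We recall some related contributions. Linear elasticity on domains with cusps or H\"older boundary is studied in \cite{Weck,ADL,JK}, and the exponent $1/2$ already appears in \cite{Weck,ADL} in connection with compact embeddings. The linear estimates of Section \ref{sec:dom} are those of Acosta, Dur\'an and Lombardi \cite{ADL}, and their nonlinear version follows from the localization argument of \cite{FJM}. Other extensions of the rigidity estimate and of linearization can be found in \cite{ADMDS,CDM,EPT,FKZ,HR,NR}. The instability of a single tooth is classical: it is Euler buckling or, under gravity, Greenhill's problem \cite{Gr}. The relation between buckling, Korn constants and the rigid flip of a compressed body is analyzed in \cite{GT}. We know of no earlier result that determines the boundary regularity needed for \eqref{conv}.

\section{Structural properties of H\"older domains}\label{sec:dom}

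We write $\|\cdot\|_q$ for the norm of $L^q(\om)$, $\one_A$ for the indicator function of a set $A$, and $\delta(\xx):=\dist(\xx,\partial\om)$. Matrices carry the Euclidean scalar product and norm. The letters $c,C$ denote positive constants that depend only on the fixed data.

\begin{definition}
Let $0<\alpha\le\kappa\le1$. A bounded connected open set $\om\subset\R^N$ is a \emph{$C^{0,\alpha}$ domain} if, near each boundary point and in suitable orthonormal coordinates, it coincides with a subgraph $\{x_N<\varphi(\xx')\}$, $\varphi\in C^{0,\alpha}(\R^{N-1})$. It belongs to $\mathcal D(\alpha,\kappa)$ if in addition
\begin{equation}\label{layer}
|\{\xx\in\om:\delta(\xx)<t\}|\le Ct^\kappa\qquad\forall\,t>0.
\end{equation}
We define the exponents $p\in(0,2]$ and $\beta\ge0$ by
\begin{equation}\label{p}
\frac1p=\frac12+\frac{1-\alpha}{\kappa},\qquad \beta:=\max\{1-2\alpha,0\}.
\end{equation}
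\end{definition}

Note that $p>1$ means $2\alpha+\kappa>2$. This implies $\alpha>1/2$ and $\beta=0$.

In local coordinates let $s:=\varphi(\xx')-x_N$ be the depth of $\xx\in\om$. Close to the given boundary point, $\delta$ is the distance from the epigraph of $\varphi$, a set which upward translations map into itself. If $\zz$ is a nearest point of the graph, then $s\le|\varphi(\xx')-\varphi(\zz')|+|z_N-x_N|$. Hence, locally,
\begin{equation}\label{depth}
\delta\ \text{ is nondecreasing in $s$ for fixed $\xx'$},\qquad s\le C\delta^\alpha .
\end{equation}
In particular every $C^{0,\alpha}$ domain belongs to $\mathcal D(\alpha,\alpha)$, and for $\kappa=\alpha$ we have $p=2\alpha/(2-\alpha)$. From \eqref{layer} and H\"older's inequality we get
\begin{equation}\label{emb}
\delta^{-b}\in L^1(\om)\quad\text{for }b<\kappa,\qquad\quad \|f\|_q\le C\|\delta^{1-\alpha}f\|_2\quad\text{for }1\le q<p .
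\end{equation}

The next inequality is known \cite{BS,ADL}. We include a short proof.

\begin{lemma}\label{hardy}
Let $\om$ be a $C^{0,\alpha}$ domain. There is a connected Lipschitz open set $\om_0\Subset\om$ such that, for every $a\ge0$ and $f\in H^1_{loc}(\om)$,
\[
\|\delta^af\|_2\le C_a\big(\|\delta^{a+\alpha}\nabla f\|_2+\|f\|_{L^2(\om_0)}\big).
\]
\end{lemma}

\begin{proof}
Let $w\ge0$ be bounded and nondecreasing on $(0,s_0)$, and let $u\in H^1_{loc}((0,s_0])$ with $u(s_0)=0$. For $0<\sigma<s_0$,
\[
\int_\sigma^{s_0}wu^2\,ds=-2\int_\sigma^{s_0}\Big(\int_\sigma^sw\Big)uu'\,ds\le2\int_\sigma^{s_0}sw|u||u'|\,ds .
\]
By Cauchy--Schwarz, letting $\sigma\to0$, we get $\int_0^{s_0}wu^2\le4\int_0^{s_0}s^2w|u'|^2$.

Cover the part of $\om$ near the boundary by finitely many sets $\{|\xx'|<\rho,\ 0<s<s_0/2\}$ such that \eqref{depth} holds for $|\xx'|<\rho$, $0<s\le s_0$. On almost every vertical segment apply the inequality above with $w=\delta^{2a}$ and $u=\zeta(s)f$, where $\zeta$ is smooth, equals $1$ on $(0,s_0/2)$ and vanishes at $s_0$. By \eqref{depth}, $s^2w\le C\delta^{2a+2\alpha}$. The regions where $\zeta'\neq0$ and the uncovered part of $\om$ lie in a compact subset of $\om$, and we choose $\om_0$ to contain it.
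\end{proof}

We use the rigidity estimate \cite[Theorem 3.1]{FJM}: if $U$ is a bounded connected Lipschitz open set and $\yy\in H^1(U;\R^N)$, there is $\bQ\in SO(N)$ such that
\begin{equation}\label{FJM}
\|\nabla\yy-\bQ\|_{L^2(U)}\le C(U)\|\dist(\nabla\yy,SO(N))\|_{L^2(U)},
\end{equation}
and $C(U)$ is invariant under translations and dilations of $U$. We denote by $\PP$ and $\PP_0$ the orthogonal projections onto $\mathcal R$ in $L^2(\om)$ and in $L^2(\om_0)$. Since Korn's inequality may fail on $\om$, minimizers of $\EE$ must be sought in
\[
X:=\{\vv\in H^1_{loc}(\om;\R^N):\E(\vv)\in L^2(\om;\M_{sym})\}.
\]

\begin{proposition}\label{rigid}
Let $\om\in\mathcal D(\alpha,\kappa)$. Let $\yy\in H^1(\om;\R^N)$ satisfy $\det\nabla\yy>0$ a.e., let $\nabla\yy=\bR\bU$ be its pointwise polar decomposition, and set
\[
\eps:=\|\dist(\nabla\yy,SO(N))\|_2=\|\nabla\yy-\bR\|_2=\|\bU-\Id\|_2 .
\]
Then $\yy=\bQ\xx+\mathbf c+\ww$ with $\bQ\in SO(N)$, $\mathbf c\in\R^N$ and
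\begin{gather}
\|\delta^{1-\alpha}\nabla\ww\|_2+\|\delta^\beta\ww\|_2\le C\eps,\label{wrig}\\
\|\bR-\bQ\|_2^2\le C\eps^p.\label{prig}
\end{gather}
Moreover, every $\vv\in X$ satisfies
\begin{equation}\label{wkorn}
\|\delta^{1-\alpha}\nabla(\vv-\PP_0\vv)\|_2+\|\delta^\beta(\vv-\PP_0\vv)\|_2\le C\|\E(\vv)\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
Take the slightly enlarged cubes $K_i\Subset\om$ of a Whitney decomposition, which have bounded overlap, and a partition of unity $\zeta_i\in C_c^\infty(K_i)$ with $|\nabla\zeta_i|\le C/\delta$. Let $\bQ_i$ and $\bQ$ be given by \eqref{FJM} on $K_i$ and on $\om_0$, and put $\mathbf G:=\sum_i\zeta_i\bQ_i$. Since $\sum_i\nabla\zeta_i=0$,
\[
|\nabla\yy-\mathbf G|+\delta|\nabla\mathbf G|\le C\sum_i\one_{K_i}|\nabla\yy-\bQ_i| ,
\]
so the left-hand side has $L^2$ norm at most $C\eps$. In particular $\|\mathbf G-\bQ\|_{L^2(\om_0)}\le C\eps$. Lemma \ref{hardy} with $a=1-\alpha$, applied to $\mathbf G-\bQ$, now gives $\|\delta^{1-\alpha}(\nabla\yy-\bQ)\|_2\le C\eps$. Choose $\mathbf c$ so that $\ww$ has zero mean on $\om_0$. As $\beta+\alpha\ge1-\alpha$, Poincar\'e's inequality on $\om_0$ and Lemma \ref{hardy} with $a=\beta$ complete the proof of \eqref{wrig}. The same argument, with Korn's inequality in place of \eqref{FJM}, proves \eqref{wkorn}.

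Finally, $\bR-\bQ$ is bounded and $\|\delta^{1-\alpha}(\bR-\bQ)\|_2\le C\eps$. Splitting $\om$ at $\delta=t$ we find
\[
\|\bR-\bQ\|_2^2\le C\big(t^\kappa+t^{2\alpha-2}\eps^2\big)\qquad\forall\,t>0 .
\]
The choice $t^\kappa=\eps^p$ (or $t\to0$ if $\eps=0$) gives \eqref{prig}.
\end{proof}

If $\alpha<1/2$, elements of $X$ need not be square integrable, so they cannot be localized by cutoff functions. To approximate them we move the domain inwards along a smooth vector field. Such fields on domains with continuous boundary are studied in \cite{BZ}.

\begin{lemma}\label{dense}
Let $\om$ be a $C^{0,\alpha}$ domain with $\alpha\ge1/3$. For every $\vv\in X$ there are $\vv_j\in C_c^\infty(\R^N;\R^N)$ such that $\|\E(\vv_j)-\E(\vv)\|_2\to0$.
\end{lemma}

\begin{proof}
Since the boundary is continuous, restrictions of $C^\infty_c(\R^N)$ functions are dense in $H^1(\om)$ \cite[Theorem 3.22]{AF}. It is thus enough to approximate $\vv$ by $H^1$ fields.

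Choose finitely many smooth functions $\zeta_i\ge0$, compactly supported in coordinate neighborhoods where \eqref{depth} holds, with $\sum_i\zeta_i=1$ near $\partial\om$. Let $\mathbf a_i$ be the downward unit vector of the $i$-th coordinate system, and set $\mathbf a:=\sum_i\zeta_i\mathbf a_i$ and $\Phi_\tau(\xx):=\xx+\tau\mathbf a(\xx)$. For small $\tau>0$, $\Phi_\tau$ is a diffeomorphism of $\R^N$ and
\begin{equation}\label{inward}
\Phi_\tau(\om)\subset\om_\tau:=\{\xx\in\om:\delta(\xx)^\alpha\ge c\tau\}.
\end{equation}
This is clear for points away from the boundary. For the other points, perform the translations $\tau\zeta_i(\xx)\mathbf a_i$ one at a time, leaving the longest for last. Each of them keeps the point in $\om$, and after the last one its depth in the corresponding coordinates is at least $c\tau$. Now use \eqref{depth}.

By \eqref{inward}, $\vv_\tau:=(\nabla\Phi_\tau)^T(\vv\circ\Phi_\tau)$ belongs to $H^1(\om;\R^N)$, and
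\[
\E(\vv_\tau)=(\nabla\Phi_\tau)^T\big(\E(\vv)\circ\Phi_\tau\big)\nabla\Phi_\tau+\tau\sum_{k=1}^N(v_k\circ\Phi_\tau)\,\nabla^2(\mathbf a\cdot\ee_k).
\]
The first term tends to $\E(\vv)$ in $L^2(\om)$, as one sees by extending $\E(\vv)$ by zero. The squared norm of the second is at most $C\int_{\om_\tau}\tau^2|\vv|^2$. On $\om_\tau$ we have $\tau\le C\delta^\alpha\le C\delta^\beta$, because $\alpha\ge1/3$. By \eqref{wkorn} and dominated convergence, this integral tends to zero.
\end{proof}

\section{Variational convergence and strong convergence of minimizing sequences}\label{sec:conv}

From now on $\W:\om\times\M\to[0,+\infty]$ is Lebesgue--Borel measurable and satisfies the structural conditions of \cite{MPT}. For a.e.\ $\xx$, with constants independent of $\xx$, they read
\begin{gather}
\W(\xx,\bF)=\V\big(\xx,\tfrac12(\bF^T\bF-\Id)\big)\ \text{ if }\det\bF>0,\qquad \W(\xx,\bF)=+\infty\ \text{ otherwise},\label{W1}\\
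\W(\xx,\Id)=0,\qquad \W(\xx,\bF)\ge c\,|\bF^T\bF-\Id|^2,\label{W2}\\
\V(\xx,\cdot)\in C^2(\mathcal O),\qquad |D^2\V(\xx,\cdot)|\le C\ \text{ in }\mathcal O,\label{W3}
\end{gather}
where $\mathcal O$ is a fixed ball about $\mathbf 0$ in $\M_{sym}$. The form $\V_0(\xx,\mathbf B):=\frac12D^2\V(\xx,\mathbf 0)[\mathbf B,\mathbf B]$ is then uniformly bounded and uniformly positive definite on $\M_{sym}$. We have $\W(\xx,\bF)\ge c\dist^2(\bF,SO(N))$ for all $\bF$, and $\W(\xx,\bF)\le C|\bF^T\bF-\Id|^2$ near $SO(N)$. By dominated convergence,
\begin{equation}\label{pointwise}
\lim_{h\to0_+}\F_h(\vv)=\EE(\vv)\qquad\forall\,\vv\in W^{1,\infty}(\om;\R^N).
\end{equation}
Since smooth fields are dense in $H^1$, it follows that $\limsup_{h\to0_+}(\inf\F_h)\le\inf\EE$ on every $C^{0,\alpha}$ domain.

\begin{definition}
Let $h_j\to0_+$. We call $(\vv_j)$ a \emph{minimizing sequence} if $\F_{h_j}(\vv_j)-\inf\F_{h_j}\to0$.
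\end{definition}

We first estimate the work of the load. The estimate improves under the following pointwise form of compatibility, which holds for instance if $\bS=\mathbf 0$ or if $\bS$ is a hydrostatic tension near the boundary:
\begin{equation}\label{local}
\bS(\xx)\cdot\bW^2\le0\qquad\forall\,\bW\in\M_{skew},\quad\text{for a.e.\ $\xx$ in a neighborhood of $\partial\om$}.
\end{equation}

\begin{lemma}\label{work}
Assume \eqref{equi} and \eqref{comp}. There is $c_0>0$ such that, in the notation of Proposition \ref{rigid},
\begin{equation}\label{workest}
\LL(\yy-\xx)\le-c_0|\bQ-\Id|^2+\int_\om\bS\cdot(\nabla\yy-\bR)+\int_\om\bg\cdot\ww+C\int_{\om'}|\bS||\bR-\bQ|^2
\end{equation}
with $\om'=\om$. If \eqref{local} holds, one may take instead a fixed set $\om'\Subset\om$.
\end{lemma}

\begin{proof}
By the Euler--Rodrigues formula, for every rotation $\bQ$ there is $\bW\in\M_{skew}$ with
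\begin{equation}\label{ER}
\sym(\bQ-\Id)=-\tfrac12(\bQ-\Id)^T(\bQ-\Id)=\tfrac12\bW^2,\qquad|\bW|=|\bQ-\Id| .
\end{equation}
Thus \eqref{equi} and \eqref{comp} give $\LL((\bQ-\Id)\xx)\le-3c_0|\bQ-\Id|^2$ for some $c_0>0$. Moreover
\[
\LL(\yy-\xx)=\LL((\bQ-\Id)\xx)+\int_\om\bS\cdot(\nabla\yy-\bR)+\int_\om\bg\cdot\ww+\int_\om\bS\cdot(\bR-\bQ).
\]
Subtracting the first identities in \eqref{ER} for $\bR$ and for $\bQ$, we get
\[
|\sym(\bR-\bQ)|\le|\bQ-\Id||\bR-\bQ|+\tfrac12|\bR-\bQ|^2 .
\]
Since $\bS$ is symmetric, Young's inequality gives, for any measurable $\om'\subset\om$,
\[
\int_{\om'}\bS\cdot(\bR-\bQ)\le c_0|\bQ-\Id|^2+C\int_{\om'}|\bS||\bR-\bQ|^2 .
\]
This proves the first assertion. If \eqref{local} holds, take $\om'=\{\delta>t\}$, with $t$ so small that \eqref{local} holds on $\om\setminus\om'$ and $\int_{\om\setminus\om'}|\bS|\le c_0$. On $\om\setminus\om'$ we have $\bS\cdot(\bR-\Id)\le0$ by \eqref{ER}, hence $\bS\cdot(\bR-\bQ)\le|\bS||\bQ-\Id|^2$. So this region contributes at most $c_0|\bQ-\Id|^2$.
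\end{proof}

\begin{theorem}\label{thm:conv}
Let $\om\in\mathcal D(\alpha,\kappa)$, assume \eqref{equi} and \eqref{comp}, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $p>1$, and $\bS\in L^r$ for some $r\in[2,\infty]$ with $1/p+1/r\le1$;
\item[(b)] $\alpha\ge1/3$, $\delta^{-\beta}\bg\in L^2$, and $\bS$ satisfies \eqref{local}.
\end{itemize}
Then $\EE$ has a minimizer $\vv_0$ in $X$, unique up to elements of $\mathcal R$, and
\begin{equation}\label{enconv}
\lim_{h\to0_+}\big(\inf\F_h\big)=\inf\EE=\EE(\vv_0).
\end{equation}
Every minimizing sequence satisfies
\begin{align}
\E(\vv_j)+\tfrac12h_j\nabla\vv_j^T\nabla\vv_j&\to\E(\vv_0)&&\text{in }L^2(\om),\label{green}\\
\vv_j-\PP_0\vv_j&\to\vv_0-\PP_0\vv_0&&\text{in }W^{1,q}_{loc}(\om),\quad1\le q<2.\label{locconv}
\end{align}
If $p>1$, then also $\sqrt{h_j}\,\nabla\vv_j\to\mathbf 0$ in $L^2(\om)$ and
\begin{equation}\label{globconv}
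\vv_j-\PP\vv_j\to\vv_0-\PP\vv_0\qquad\text{in }W^{1,q}(\om),\quad1\le q<p .
\end{equation}
\end{theorem}

\begin{proof}
In both cases $\alpha\ge1/3$ and $\delta^{-\beta}\bg\in L^2$. By \eqref{wkorn}, $X/\mathcal R$ is a Hilbert space with norm $\|\E(\vv)\|_2$, and by \eqref{equi} formula \eqref{load} defines a bounded functional on it. Hence $\vv_0$ exists and is unique up to $\mathcal R$. Lemma \ref{dense} gives $\EE(\vv_0)=\inf\EE$.

\emph{Step 1: the rotation term.} We claim that
\begin{equation}\label{omega}
\int_{\om'}|\bS||\bR-\bQ|^2\le\eps\,\omega(\eps),
\end{equation}
where $\omega$ is bounded, independent of $\yy$, and $\omega(\eps)\to0$ as $\eps\to0$. The left-hand side is bounded, so it is enough to consider $\eps\le1$. In case (a), split $\bS$ at a level $L$. Since $\bR-\bQ$ is bounded, H\"older's inequality and \eqref{prig} give
\[
\int_\om|\bS||\bR-\bQ|^2\le CL\eps^p+C\|\bS\one_{\{|\bS|>L\}}\|_r\,\eps^{p(1-1/r)}\le C\eps\big(L\eps^{p-1}+\|\bS\one_{\{|\bS|>L\}}\|_r\big).
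\]
The last norm tends to zero as $L\to\infty$, also when $r=\infty$, and the claim follows. In case (b) we have $\om'\Subset\om$, so $\int_{\om'}|\bR-\bQ|^2\le C\eps^2$ by \eqref{wrig}. The same argument then applies on $\om'$, with $p$ and $r$ replaced by $2$.

\emph{Step 2: compactness.} If $\F_h(\vv)<\infty$, apply Proposition \ref{rigid} and Lemma \ref{work} to $\yy=\xx+h\vv$. The two linear integrals in \eqref{workest} are at most $C\eps$, so
\[
\F_h(\vv)\ge c\,\frac{\eps^2}{h^2}-C\,\frac\eps h+c_0\frac{|\bQ-\Id|^2}h .
\]
Thus $-C\le\inf\F_h\le\F_h(\mathbf 0)=0$, and minimizing sequences exist for every $h_j\to0_+$. Fix one, and attach the index $j$ to the associated quantities. For large $j$,
\begin{equation}\label{bounds}
\eps_j\le Ch_j,\qquad|\bQ_j-\Id|^2\le Ch_j,\qquad\int_\om\W(\xx,\nabla\yy_j)\le Ch_j^2 .
\end{equation}
Set $\uu_j:=h_j^{-1}\bQ_j^T\ww_j$, so that $\nabla\yy_j=\bQ_j(\Id+h_j\nabla\uu_j)$. By \eqref{wrig}, $\delta^{1-\alpha}\nabla\uu_j$ and $\delta^\beta\uu_j$ are bounded in $L^2$. Along a subsequence, $\uu_j\rightharpoonup\uu$ in $H^1_{loc}$ and $\delta^\beta\uu_j\rightharpoonup\delta^\beta\uu$ in $L^2$. The left-hand side of \eqref{green} equals
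\begin{equation}\label{D}
\bD_j:=\frac{\bU_j^2-\Id}{2h_j}=\E(\uu_j)+\frac{h_j}2\nabla\uu_j^T\nabla\uu_j .
\end{equation}
It is bounded in $L^2$ by \eqref{W2}, and the last term of \eqref{D} tends to zero in $L^1_{loc}$. Hence $\uu\in X$ and $\bD_j\rightharpoonup\E(\uu)$ in $L^2$.

The sequence $h_j^{-1}(\bU_j-\Id)=\bD_j-(2h_j)^{-1}(\bU_j-\Id)^2$ is also bounded in $L^2$. It differs from $\bD_j$ by $o(1)$ in $L^1$, so it has the same weak limit. By \eqref{prig} and \eqref{bounds}, $\bR_j\to\Id$ in measure, and therefore $\bR_j^T\bS\to\bS$ in $L^2$. It follows that
\begin{equation}\label{loadlimit}
\frac1{h_j}\int_\om\big(\bS\cdot(\nabla\yy_j-\bR_j)+\bg\cdot\ww_j\big)=\int_\om\Big(\bR_j^T\bS\cdot\frac{\bU_j-\Id}{h_j}+\bg\cdot\bQ_j\uu_j\Big)\to\LL(\uu).
\end{equation}

\emph{Step 3: the energies.} We expand $\V$ on a large set, as in \cite{DMNP,gap,MM}. Put
\[
\gamma_j(\xx):=\sup_{|\mathbf B|\le\sqrt{h_j}}|D^2\V(\xx,\mathbf B)-D^2\V(\xx,\mathbf 0)| .
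\]
By \eqref{W3}, $\|\gamma_j\|_1\to0$. Hence the sets $A_j:=\{|\bD_j|\le h_j^{-1/2},\ \gamma_j\le\|\gamma_j\|_1^{1/2}\}$ satisfy $|\om\setminus A_j|\to0$, and $\one_{A_j}\bD_j\rightharpoonup\E(\uu)$ in $L^2$. Using Taylor's formula on $A_j$ and \eqref{W2} on its complement, and then expanding the quadratic form about $\E(\uu)$, we get
\begin{align*}
\frac1{h_j^2}\int_\om\W(\xx,\nabla\yy_j)&\ge\int_\om\V_0(\xx,\one_{A_j}\bD_j)+c\int_{\om\setminus A_j}|\bD_j|^2-o(1)\\
&\ge\int_\om\V_0(\xx,\E(\uu))+c\|\bD_j-\E(\uu)\|_2^2-o(1).
\end{align*}
By \eqref{omega} and \eqref{bounds}, the last integral in \eqref{workest} is $o(h_j)$. Together with \eqref{loadlimit}, this yields
\begin{equation}\label{liminf}
\F_{h_j}(\vv_j)\ge\EE(\uu)+c\|\bD_j-\E(\uu)\|_2^2+c_0\frac{|\bQ_j-\Id|^2}{h_j}-o(1).
\end{equation}
On the other hand $\limsup_j\F_{h_j}(\vv_j)\le\inf\EE=\EE(\vv_0)\le\EE(\uu)$. Consequently $\uu-\vv_0\in\mathcal R$, $\F_{h_j}(\vv_j)\to\EE(\vv_0)$, $|\bQ_j-\Id|^2=o(h_j)$, and \eqref{green} holds.

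\emph{Step 4: the displacements.} By \eqref{D}, $\E(\uu_j)\to\E(\uu)$ in $L^1_{loc}$, hence in $L^q_{loc}$ for $q<2$. Korn's inequality in $L^q$ on balls, for $1<q<2$, and Rellich's theorem give $\uu_j\to\uu$ in $W^{1,q}_{loc}$. For suitable $\zz_j\in\mathcal R$,
\begin{equation}\label{vj}
\vv_j=\bQ_j\uu_j+h_j^{-1}\sym(\bQ_j-\Id)\,\xx+\zz_j ,
\end{equation}
and the middle term tends to zero by \eqref{ER}. This proves \eqref{locconv}.

Let $p>1$. Then $\beta=0$, and by \eqref{emb} the sequence $\uu_j$ is bounded in $W^{1,q}(\om)$ for every $q<p$. Its local convergence therefore implies convergence in all these spaces. Since $\PP$ is continuous for the $L^1$ norm, \eqref{globconv} follows from \eqref{vj}. Finally, by \eqref{prig},
\[
h_j\|\nabla\vv_j\|_2^2=h_j^{-1}\|\nabla\yy_j-\Id\|_2^2\le Ch_j^{-1}\big(\eps_j^2+\eps_j^p+|\bQ_j-\Id|^2\big)\to0 .
\]
None of the limits in the statement depends on the subsequence, so they hold for the whole sequence.
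\end{proof}

\begin{remark}
For $\alpha=1$ we have $p=2$, and case (a) with $r=2$ covers all the equilibrated and compatible loads of \cite{MPT}. Case (b) shows that the restriction $p>1$ is due to compression near the boundary: a uniform tension, $\bS=\Id$ and $\bg=\mathbf 0$, is admissible for every $\alpha\ge1/3$. The bound $1/3$ enters only through Lemma \ref{dense}, and we do not claim that it is optimal.
\end{remark}

When $p\le1$, Lemma \ref{work} still limits the energy that a rough boundary can release.

\begin{proposition}\label{lower}
Let $\om\in\mathcal D(\alpha,\kappa)$ with $2\alpha+\kappa\le2$. Assume \eqref{equi}, \eqref{comp}, $\bS\in L^\infty$ and $\delta^{-\beta}\bg\in L^2$. Then
\[
\inf\F_h\ge-C\,h^{-\frac{2-2\alpha-\kappa}{2-2\alpha}}\qquad\text{for }0<h\le1 .
\]
\end{proposition}

\begin{proof}
By \eqref{wrig}, \eqref{prig} and \eqref{workest},
\[
h^2\F_h(\vv)\ge c\eps^2-Ch(\eps+\eps^p)\ge-C\big(h^2+h^{2/(2-p)}\big).
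\]
It remains to note that $2-\frac2{2-p}=\frac{2-2\alpha-\kappa}{2-2\alpha}\ge0$.
\end{proof}

\section{Failure of convergence and optimality of the exponents}\label{sec:fail}

Throughout this section $0<\alpha<1$, $\alpha\le\kappa\le1+\alpha$ and $\kappa\ne1$. The main case is $\kappa=\alpha$. Values $\kappa>1$ are allowed here in order to obtain boundaries of finite area. We construct the body first and then the loads.

\begin{example}[The body]\label{body}
Fix an integer $\Lambda$ with $\Lambda^{1-\alpha}\ge17$ and $\Lambda^\alpha\ge2$, and set
\[
t_k:=\Lambda^{-k},\qquad\ell_k:=t_k^\alpha,\qquad n_k:=\lceil t_k^{\kappa-\alpha-1}\rceil,\qquad\text{so that}\quad t_k^\kappa\le n_kt_k\ell_k\le2t_k^\kappa .
\]
For $k\ge k_0$ choose a closed interval $I_k\subset[0,1]$ of length $n_kt_k$ with endpoints in $t_k\mathbb Z$. If $\kappa=\alpha$, then $I_k=[0,1]$ and we take $k_0=1$. If $\kappa>\alpha$, the series $\sum_k(n_kt_k+3\ell_k)$ converges. In this case we take $k_0$ large and place the intervals so that the $\ell_k$-neighborhoods of the $I_k$ are pairwise disjoint.

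Let $\psi$ be the $1$-periodic function equal to $\max\{\frac14-|x-\frac12|,0\}$ on $[0,1]$, and define
\begin{gather*}
\varphi_k(x):=\ell_k\,\psi(x/t_k)\,\one_{I_k}(x),\qquad\varphi:=\sum_{k\ge k_0}\varphi_k,\\
G:=\{(x_1,x_2):-1<x_1<2,\ -1<x_2<\varphi(x_1)\}.
\end{gather*}
For $\kappa=\alpha$, $\varphi$ is a function of Takagi type. Set $\om_{\alpha,\kappa}:=G$ if $N=2$ and $\om_{\alpha,\kappa}:=G\times(0,1)$ if $N=3$. We write $\om=\om_{\alpha,\kappa}$ and denote by $\om^-$ the box $\om\cap\{x_2<0\}$.
\end{example}

\begin{lemma}\label{class}
The domain $\om_{\alpha,\kappa}$ belongs to $\mathcal D(\alpha,\min\{\kappa,1\})$. If $\kappa>1$, its boundary has finite $\mathcal H^{N-1}$ measure.
\end{lemma}

\begin{proof}
Each $\varphi_k$ is $t_k^{\alpha-1}$-Lipschitz and $0\le\varphi_k\le\ell_k/4$. Hence
\[
|\varphi(x)-\varphi(x')|\le\sum_k\min\{t_k^\alpha,\ t_k^{\alpha-1}|x-x'|\}\le C|x-x'|^\alpha ,
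\]
and $G$ is a $C^{0,\alpha}$ domain. If $N=3$, near a point where the rough face meets $\{x_3=0\}$ or $\{x_3=1\}$, $\om$ is the intersection of two $C^{0,\alpha}$ subgraphs in the direction $\ee_2-\ee_3$ or $\ee_2+\ee_3$, respectively. So it is again such a subgraph.

It is enough to check the remaining assertions for $G$ and $\kappa>\alpha$. Then, up to a null set, $G$ is the disjoint union of a rectangle and of $n_k$ triangles of base $t_k/2$ and height $\ell_k/4$ for each $k$. Therefore, for $t\le1$,
\[
|\{\delta<t\}|\le Ct+C\sum_kn_k\ell_k\min\{t,t_k\}\le Ct+C\sum_kt_k^{\kappa-1}\min\{t,t_k\}\le Ct^{\min\{\kappa,1\}} .
\]
The length of $\partial G$ is at most $C+C\sum_kt_k^{\kappa-1}$.
\end{proof}

We now bend the teeth of generation $k$. Let $P$ be one of the $n_k$ intervals of length $t_k$ that make up $I_k$. Let $o_1$ be its midpoint and $o_2:=\max_P\sum_{j<k}\varphi_j\ge0$, and use the coordinates $\xi:=x_1-o_1$, $\eta:=x_2-o_2$. The \emph{tooth} over $P$ is the set $\{\xx\in\om:x_1\in P,\ \eta>0\}$.

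By the choice of $\Lambda$, the oscillation of $\sum_{j<k}\varphi_j$ on $P$ is at most $\ell_k/16$, and $0\le\sum_{j\ge k}\varphi_j\le\ell_k/2$. The latter sum vanishes at the endpoints of $P$ and is at least $\ell_k/8$ where $|\xi|\le t_k/8$. Thus
\begin{equation}\label{tooth}
\varphi\le o_2\ \text{ on }\partial P,\qquad\varphi\le o_2+\frac{\ell_k}2\ \text{ on }P,\qquad\varphi\ge o_2+\frac{\ell_k}{16}\ \text{ where }|\xi|\le\frac{t_k}8 .
\end{equation}
Let $T_k$ be the union of the $n_k$ teeth. Let $T_k'\subset T_k$ be the union of their parts where $|\xi|<t_k/8$ and $\ell_k/64<\eta<\ell_k/32$. By \eqref{tooth},
\begin{equation}\label{meas}
ct_k^\kappa\le|T_k'|\le|T_k|\le t_k^\kappa,\qquad\varphi(x_1)-x_2\ge\frac{\ell_k}{32}\ \text{ on }T_k' .
\end{equation}
The first inequality in \eqref{tooth} shows that the boundary of a tooth relative to $\om$ lies in $\{\eta=0\}$. Hence a smooth function that vanishes for $\eta=0$, restricted to the tooth and extended by zero, belongs to $W^{1,\infty}(\om)$. We may therefore define $\yy_k\in W^{1,\infty}(\om;\R^N)$ as the identity outside $T_k$ and, in each tooth, by
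\begin{equation}\label{bend}
\yy_k(\xx):=\big(o_1+\ell_k-(\ell_k-\xi)\cos\theta,\ \ o_2+(\ell_k-\xi)\sin\theta\big),\qquad\theta:=\eta/\ell_k .
\end{equation}
If $N=3$, the third coordinate is left unchanged. In the first two variables,
\begin{equation}\label{grad}
\nabla\yy_k=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}\begin{pmatrix}1&0\\0&1-\xi/\ell_k\end{pmatrix},\qquad\frac{|\xi|}{\ell_k}\le\frac{t_k^{1-\alpha}}2\qquad\text{in }T_k .
\end{equation}
In particular $\det\nabla\yy_k>0$ and $|\nabla\yy_k^T\nabla\yy_k-\Id|\le2t_k^{1-\alpha}\one_{T_k}$.

\begin{example}[The loads]\label{loads}
Let $\varrho\in L^2(\om)$, $\varrho\ge0$. We define two loads $\LL_m$, $m=0,1$.

The \emph{pressure load} $\LL_0$ is given by
\[
\bS=-\varrho\,\Id+\chi(x_2)(\Id-\ee_2\otimes\ee_2),\qquad\bg=\mathbf 0,
\]
where $0\le\chi\in C_c^\infty(-1,0)$ and $\int_\om\chi>2\int_\om\varrho$. It is equilibrated. It is also compatible, since $|\bW\ee_2|^2\le|\bW|^2/2$ gives $\LL_0(\bW^2\xx)\le|\bW|^2\int_\om(\varrho-\chi/2)$. If $\varrho\equiv1$, then $\bS$ is smooth and $\dv\bS=\mathbf 0$. The load is then the normal traction $(\chi(x_2)-1)\mathbf n$: a unit pressure, together with a tension on the lateral faces.

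The \emph{gravity load} $\LL_1$ is given by
\[
\bS=\mathbf 0,\qquad\bg=-\varrho\,\ee_2+\zeta(\xx)(\mathbf b+\mathbf B\xx),
\]
where $0\le\zeta\in C_c^\infty(\om^-)$, $\zeta\not\equiv0$. The Gram matrix of $1,x_1,\dots,x_N$ for the weight $\zeta$ is invertible, so we can choose $\mathbf b$ and $\mathbf B$ such that $\int_\om\bg=\mathbf 0$ and $\int_\om\bg\otimes\xx=\Id$. Then $\LL_1$ is equilibrated and $\LL_1(\bW^2\xx)=-|\bW|^2$. If $\varrho\equiv1$, then $\bg\in C^\infty(\R^N;\R^N)$.
\end{example}

\begin{lemma}\label{gain}
For both loads $\inf\EE>-\infty$. Moreover, set $\Pi_0:=\varrho$, and let $\Pi_1(\xx)$ be the integral of $\varrho$ over the vertical segment from $\xx$ up to the graph of $\varphi$. Then $\Pi_m\in L^2(\om)$ and
\begin{equation}\label{gainformula}
\LL_m(\yy_k-\xx)=\int_{T_k}\Pi_m\Big[(2-m)(1-\cos\theta)+\frac\xi{\ell_k}\cos\theta\Big]d\xx,\qquad m=0,1 .
\end{equation}
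\end{lemma}

\begin{proof}
For $m=0$ the assertions follow from $|\LL_0(\vv)|\le\|\bS\|_2\|\E(\vv)\|_2$ and \eqref{grad}. For $m=1$, Cauchy--Schwarz gives $\Pi_1\in L^2(\om)$, and also $\Pi_1\in L^2$ on the bottom face. Integrating by parts along vertical segments, we obtain
\[
\LL_1(\vv)=-\int_\om\Pi_1\,\partial_2v_2\,d\xx+\LL^-(\vv)\qquad\forall\,\vv\in H^1(\om;\R^N),
\]
where $\LL^-$ collects the integral over the bottom face and the term containing $\zeta$. The functional $\LL^-$ is bounded on $H^1(\om^-;\R^N)$. It vanishes on $\mathcal R$, because the other two terms do. Korn's inequality in the box $\om^-$ gives $|\LL_1(\vv)|\le C\|\E(\vv)\|_2$, so $\inf\EE>-\infty$. Since $\yy_k=\xx$ on $\om^-$, \eqref{gainformula} follows from \eqref{grad}.
\end{proof}

\begin{theorem}\label{thm:fail}
Let $\om=\om_{\alpha,\kappa}$, let $\W$ be any density satisfying \eqref{W1}--\eqref{W3}, and let $\LL=\LL_m$ with $\varrho\equiv1$ and $m\in\{0,1\}$. Assume $2(m+1)\alpha+\kappa\le2$, and set
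\[
\mu:=\frac{2-2(m+1)\alpha-\kappa}{2-(m+2)\alpha}\ge0 .
\]
Then $\inf\EE$ is finite and there is $c>0$ such that, for all small $h$,
\begin{equation}\label{gap}
\inf\EE-\inf\F_h\ge c\,h^{-\mu}.
\end{equation}
If $m=0$ and $\kappa<1$, then also $\inf\EE-\inf\F_h\le Ch^{-\mu}$ for small $h$. In particular, for the pressure load and $\kappa=\alpha=2/3$, the gap stays between two positive constants.
\end{theorem}

\begin{proof}
By \eqref{tooth} and \eqref{meas}, $0\le\Pi_m\le\ell_k^m$ on $T_k$ and $\Pi_m(1-\cos\theta)\ge c\ell_k^m$ on $T_k'$. Since $|\xi|/\ell_k\to0$ uniformly, \eqref{gainformula} gives
\[
\LL(\yy_k-\xx)\ge c_1t_k^{\kappa+m\alpha}\qquad\text{for large }k .
\]

Fix $\vv\in C_c^\infty(\R^N;\R^N)$, let $k=k(h)\to\infty$ as $h\to0_+$, and set
\[
\vv_h:=h^{-1}(\yy_k-\xx)+\vv\circ\yy_k .
\]
The corresponding deformation is $\yy_k$ followed by $\xx\mapsto\xx+h\vv(\xx)$. Its gradient
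\[
\bF_h=\big(\Id+h(\nabla\vv)\circ\yy_k\big)\nabla\yy_k
\]
has positive determinant for small $h$. Outside $T_k$ we have $\vv_h=\vv$. In $T_k$ we have $|\bF_h^T\bF_h-\Id|\le2t_k^{1-\alpha}+C(\vv)h$, and hence
\[
\W(\xx,\bF_h)\le C_1t_k^{2-2\alpha}+C(\vv)h^2,
\]
with $C_1$ independent of $\vv$. Moreover $\vv\circ\yy_k\to\vv$ in $H^1$, because the difference is bounded in $W^{1,\infty}$ and vanishes outside $T_k$. Using \eqref{pointwise} and \eqref{meas}, we obtain
\[
\F_h(\vv_h)\le\EE(\vv)+o(1)+\frac{t_k^{\kappa+m\alpha}}h\Big(C_1\frac{t_k^\nu}h-c_1\Big),\qquad\nu:=2-(m+2)\alpha .
\]
Here $\nu\ge\kappa+m\alpha>0$. Let $k(h)$ be the first index such that $C_1t_k^\nu\le c_1h/2$. Then $t_k\ge ch^{1/\nu}$ for small $h$, and therefore
\[
\inf\F_h\le\EE(\vv)+o(1)-c_2h^{-\mu},
\]
with $c_2>0$ independent of $\vv$. By density of smooth fields in $H^1$, we can choose $\vv$ with $\EE(\vv)\le\inf\EE+c_2/4$. Since $h^{-\mu}\ge1$, this proves \eqref{gap} with $c=c_2/2$. The reverse estimate follows from Lemma \ref{class} and Proposition \ref{lower}.
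\end{proof}

An unbounded intensity $\varrho$ makes \eqref{conv} fail on smoother boundaries.

\begin{proposition}\label{unbounded}
Let $\om=\om_{\alpha,\kappa}$, $m\in\{0,1\}$ and $2\le r<\infty$, and assume that
\[
\sigma:=\kappa\Big(\frac12-\frac1r\Big)+(m+1)\alpha-1<0 .
\]
There is $\varrho\in L^r(\om)$, $\varrho\ge0$, such that for the load $\LL_m$ we have $\inf\EE>-\infty$ and $\inf\F_h\to-\infty$ as $h\to0_+$.
\end{proposition}

\begin{proof}
By \eqref{meas}, $\varrho:=\sum_kk^{-2}t_k^{-\kappa/r}\one_{T_k}$ belongs to $L^r$, and $\Pi_m\ge ck^{-2}t_k^{m\alpha-\kappa/r}$ on $T_k'$. Put $\eps_k:=t_k^{\kappa/2+1-\alpha}$. By \eqref{grad}, $\|\xi/\ell_k\|_{L^2(T_k)}\le\eps_k$, and $\int_\om\W(\xx,\nabla\yy_k)\le C\eps_k^2$ for large $k$. Estimating the last term of \eqref{gainformula} by Cauchy--Schwarz, we find
\[
\LL_m(\yy_k-\xx)\ge ck^{-2}t_k^{\kappa+m\alpha-\kappa/r}-C\eps_k=\eps_k\big(ck^{-2}t_k^\sigma-C\big).
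\]
For small $h$ choose $k$ with $\eps_k\le h<\eps_{k-1}$. The ratio $\eps_{k-1}/\eps_k$ is constant, so
\[
\F_h\big(h^{-1}(\yy_k-\xx)\big)\le C-ck^{-2}t_k^\sigma\to-\infty .\qedhere
\]
\end{proof}

For $m=0$ the condition $\sigma<0$ means $1/p+1/r>1$. Together with Theorem \ref{thm:fail}, this shows that for $\alpha\le\kappa<1$ neither condition on the exponents in Theorem \ref{thm:conv}\,(a) can be relaxed. The range of $q$ in \eqref{globconv} cannot be enlarged either.

\begin{proposition}\label{sharpq}
Let $\om=\om_{\alpha,\kappa}$ with $\kappa<1$ and $p>1$. For every load covered by Theorem \ref{thm:conv} there are $h_j\to0_+$ and a minimizing sequence such that $\|\nabla(\vv_j-\PP\vv_j)\|_p\to\infty$.
\end{proposition}

\begin{proof}
Let $\uu_k:=t_k^{-\kappa/p}\ell_k^{-1}\big(\frac12\eta^2\ee_1-\xi\eta\,\ee_2\big)$ in each tooth of $T_k$, and $\uu_k:=\mathbf 0$ elsewhere. Then $\uu_k\in W^{1,\infty}$ and $|\E(\uu_k)|\le t_k^{1-\alpha-\kappa/p}\one_{T_k}$. By \eqref{p} and \eqref{meas},
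\[
\|\E(\uu_k)\|_2\le1,\qquad c\le\|\nabla\uu_k\|_p\le C .
\]
If $f$ is bounded, and $f_k$ is bounded in $L^q$ and vanishes outside $T_k$, then $\|f+f_k\|_q^q=\|f\|_q^q+\|f_k\|_q^q+o(1)$, because $|T_k|\to0$. We use this with $q=2$ and $q=p$ to select indices $k_1<\dots<k_J$ inductively, so that $\ww:=\sum_i\uu_{k_i}$ satisfies
\[
\|\E(\ww)\|_2\le CJ^{1/2},\qquad\|\nabla\ww\|_p\ge cJ^{1/p}.
\]
Since $p<2$, the ratio $\|\nabla\ww\|_p/\|\E(\ww)\|_2$ can be made arbitrarily large.

Take smooth fields $\widetilde\vv_j$ with $\EE(\widetilde\vv_j)\to\inf\EE$. Take multiples $\ww_j$ of the sums above with $\|\E(\ww_j)\|_2\le1/j$ and $\|\nabla\ww_j\|_p\ge j(1+\|\nabla\widetilde\vv_j\|_p)$. Then $\vv_j:=\widetilde\vv_j+\ww_j$ satisfies $\EE(\vv_j)\to\inf\EE$. By \eqref{pointwise} and \eqref{enconv}, it is a minimizing sequence if $h_j\to0_+$ fast enough. As $\ww_j$ vanishes on $\om^-$, every constant matrix $\mathbf A$ satisfies $|\mathbf A|\le C\|\nabla\ww_j-\mathbf A\|_p$. Therefore
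\[
\|\nabla\vv_j-\mathbf A\|_p\ge c\|\nabla\ww_j\|_p-\|\nabla\widetilde\vv_j\|_p\to\infty,
\]
uniformly in $\mathbf A$.
\end{proof}

We can now prove the result announced in the Introduction.

\begin{theorem}\label{main}
Let $N\in\{2,3\}$ and $0<\alpha\le1$, and fix one of the four classes of loads in \eqref{table}. If $\alpha$ satisfies the corresponding condition, then \eqref{conv} holds for every $C^{0,\alpha}$ domain, every $\W$ satisfying \eqref{W1}--\eqref{W3} and every equilibrated and compatible load of the class. Otherwise there are a $C^{0,\alpha}$ domain and an equilibrated and compatible load of the class such that, for every such $\W$,
\[
\inf\F=\inf\EE>-\infty\qquad\text{and}\qquad\limsup_{h\to0_+}\big(\inf\F_h\big)<\inf\EE .
\]
\end{theorem}

\begin{proof}
Take $\kappa=\alpha$, so that $p=2\alpha/(2-\alpha)$. Sufficiency in the first two rows is Theorem \ref{thm:conv}\,(a), with $r=2$ and $r=\infty$. In the last two rows it is Theorem \ref{thm:conv}\,(b). Indeed $\beta=0$ for $\alpha\ge1/2$, while for $\alpha>2/5$ we have $2\beta<\alpha$, and thus $\delta^{-\beta}\in L^2$ by \eqref{emb}.

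For necessity take $\om=\om_{\alpha,\alpha}$. The first and third rows follow from Proposition \ref{unbounded} with $r=2$, and with $m=0$ and $m=1$ respectively. The second and fourth rows follow from Theorem \ref{thm:fail}, again with $m=0$ and $m=1$.
\end{proof}

\begin{remark}[Boundaries of finite area]
In the class $\mathcal D(\alpha,1)$, Theorem \ref{thm:conv}\,(a) applies to all bounded $\bS$ as soon as $\alpha>1/2$. If $\alpha<1/2$, choose $1<\kappa<\min\{2-2\alpha,1+\alpha\}$. Then $\om_{\alpha,\kappa}\in\mathcal D(\alpha,1)$ has a boundary of finite area, and the pressure load with $\varrho\equiv1$ is a bounded surface force in the usual sense. Nevertheless $\inf\F_h\to-\infty$ by Theorem \ref{thm:fail}. So the critical exponent in this class is $1/2$. The case $\alpha=1/2$, $\kappa=1$ is not settled here.
\end{remark}

\begin{remark}[Strains]
For the pressure load of Theorem \ref{thm:fail} with $\kappa<1$, no minimizing sequence has strains that converge weakly in $L^1(\om)$. If $\mu>0$, this follows from $\F_h(\vv)\ge-C\|\E(\vv)\|_1$. If $\mu=0$, then $p=1$ and $\alpha>1/2$. Estimate \eqref{omega} holds with $\omega$ constant, so Step 2 of the proof of Theorem \ref{thm:conv} is still valid. If the strains were equi-integrable, the identity
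\[
h_j^{-1}|\bR_j-\Id|^2=2h_j^{-1}\Tr(\nabla\yy_j-\bR_j)-2\dv\vv_j
\]
and \eqref{bounds} would make $h_j^{-1}|\bR_j-\bQ_j|^2$ equi-integrable. This sequence tends to zero in $L^1_{loc}$ by \eqref{wrig}, so it would tend to zero in $L^1$. Then \eqref{liminf} would hold, contradicting \eqref{gap}.
\end{remark}

\begin{remark}[Injectivity]
As in \cite{MPT}, admissible deformations are only required to preserve orientation. For $\kappa>\alpha$, however, the maps $\yy_k$ are injective. In this case $o_2=0$, and the teeth are triangles in which $|\xi|<t_k/4$ and $0<\theta<1/4$. Each is mapped injectively into $\{x_2>0\}$ and moves horizontally by less than $\ell_k$, so it avoids the other generations. By \eqref{bend}, an image point is at distance $\ell_k-\xi<\ell_k+t_k/4$ from the center $(o_1+\ell_k,0)$ of its own tooth. Its distance from the center of any tooth of $T_k$ further to the right is at least $\ell_k-\xi+t_k\cos\theta>\ell_k+t_k/4$. Hence the bent teeth are disjoint.

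The maps $\xx+h\vv$, with $\vv\in C_c^\infty$ and $h$ small, are also injective, and $\kappa$ may be taken arbitrarily close to $\alpha$. So the four critical values in \eqref{table} do not change if $\F_h$ is minimized among injective deformations. This argument does not decide the endpoints $\alpha=2/3$ and $\alpha=2/5$ under that constraint.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ADL} G.~Acosta, R.~G.~Dur\'an, A.~L.~Lombardi, \emph{Weighted Poincar\'e and Korn inequalities for H\"older $\alpha$ domains}, Math. Methods Appl. Sci. 29 (2006), 387--400.

\bibitem{AF} R.~A.~Adams, J.~J.~F.~Fournier, \emph{Sobolev Spaces}, 2nd ed., Academic Press, 2003.

\bibitem{ADMDS} V.~Agostiniani, G.~Dal Maso, A.~DeSimone, \emph{Linear elasticity obtained from finite elasticity by $\Gamma$-convergence under weak coerciveness conditions}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 29 (2012), 715--735.

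\bibitem{BZ} J.~M.~Ball, A.~Zarnescu, \emph{Partial regularity and smooth topology-preserving approximations of rough domains}, Calc. Var. Partial Differential Equations 56 (2017), art.~13.

\bibitem{BS} H.~P.~Boas, E.~J.~Straube, \emph{Integral inequalities of Hardy and Poincar\'e type}, Proc. Amer. Math. Soc. 103 (1988), 172--176.

\bibitem{CDM} S.~Conti, G.~Dolzmann, S.~M\"uller, \emph{Uniform $W^{2,m}$ approximation of almost isometric maps}, arXiv:2609.37249.

\bibitem{DMNP} G.~Dal Maso, M.~Negri, D.~Percivale, \emph{Linearized elasticity as $\Gamma$-limit of finite elasticity}, Set-Valued Anal. 10 (2002), 165--183.

\bibitem{EPT} D.~Engl, P.~Plucinsky, I.~Tobasco, \emph{Variational derivation of the Flamant solution for a nonlinear elastic wedge}, arXiv:2605.17485.

\bibitem{FKZ} M.~Friedrich, L.~Kreutz, K.~Zemas, \emph{Geometric rigidity in variable domains and derivation of linearized models for elastic materials with free surfaces}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire (2025).

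\bibitem{FJM} G.~Friesecke, R.~D.~James, S.~M\"uller, \emph{A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity}, Comm. Pure Appl. Math. 55 (2002), 1461--1506.

\bibitem{GT} Y.~Grabovsky, L.~Truskinovsky, \emph{The flip side of buckling}, Contin. Mech. Thermodyn. 19 (2007), 211--243.

\bibitem{Gr} A.~G.~Greenhill, \emph{Determination of the greatest height consistent with stability that a vertical pole or mast can be made, and of the greatest height to which a tree of given proportions can grow}, Proc. Cambridge Philos. Soc. 4 (1881), 65--73.

\bibitem{HR} D.~Harutyunyan, A.~M.~Rodrigues, \emph{On weighted rigidity estimates for bulk and thin domains}, arXiv:2608.00863.

\bibitem{JK} R.~Jiang, A.~Kauranen, \emph{Korn inequality on irregular domains}, J. Math. Anal. Appl. 423 (2015), 41--59.

\bibitem{gap} F.~Maddalena, D.~Percivale, F.~Tomarelli, \emph{The gap between linear elasticity and the variational limit of finite elasticity in pure traction problems}, Arch. Ration. Mech. Anal. 234 (2019), 1091--1120.

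\bibitem{MPT} F.~Maddalena, D.~Percivale, F.~Tomarelli, \emph{A new variational approach to linearization of traction problems in elasticity}, J. Optim. Theory Appl. 182 (2019), 383--403. Theorem numbers refer to the preprint of November 2018.

\bibitem{MP} E.~Mainini, D.~Percivale, \emph{Sharp conditions for the linearization of finite elasticity}, Calc. Var. Partial Differential Equations 60 (2021); arXiv:2012.10666.

\bibitem{MM} C.~Maor, M.~G.~Mora, \emph{Reference configurations versus optimal rotations: a derivation of linear elasticity from finite elasticity for all traction forces}, J. Nonlinear Sci. 31 (2021); arXiv:2008.12023.

\bibitem{MR} M.~G.~Mora, F.~Riva, \emph{Pressure live loads and the variational derivation of linear elasticity}, Proc. Roy. Soc. Edinburgh Sect. A 153 (2023); arXiv:2203.04078.

\bibitem{NR} S.~Neukamm, K.~Richter, \emph{Linearization and homogenization of nonlinear elasticity close to stress-free joints}, arXiv:2406.04831.

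\bibitem{Weck} N.~Weck, \emph{Local compactness for linear elasticity in irregular domains}, Math. Methods Appl. Sci. 17 (1994), 107--113.

\end{thebibliography}

\end{document}
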